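# One-Pass Private Identity Testing for High-Dimensional Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much memory is needed to privately test whether a product distribution over $\{\pm1\}^d$ is uniform, or whether a Gaussian with identity covariance has mean zero. Without privacy, one pass and $d$ counters give the optimal sample complexity $O(\sqrt d/\alpha^2)$. Known $\varepsilon$-differentially private testers match this bound for a wide range of parameters, but they return to the individual samples after summing them. We show that this has an inherent cost. We determine the sample complexity of one-pass private testing with $s$ bits of memory, up to logarithmic factors and an additive term of at most $1/\varepsilon^3$. In a broad regime, matching the non-private sample complexity takes $\tilde\Theta(d/\varepsilon)$ bits, even though only the final one-bit answer must be private. This can be exponentially more than a non-private tester, or a private tester with two passes, needs.

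## 1 Introduction

Hypothesis tests are often run on sensitive records, and differential privacy [DMNS06] is the standard way to protect the people who contribute them. A long line of work has asked how many additional samples this protection costs. Two basic high-dimensional problems are the following.

1. *Uniformity testing.* Given samples from a product distribution over $\{\pm1\}^d$ with unknown mean $\mu$, accept if $\mu=0$ and reject if $\|\mu\|_2\ge\alpha$.
2. *Gaussian mean testing.* Do the same given samples from $\mathcal N(\mu,I_d)$.

Up to constant factors in $\alpha$, both are identity testing problems in total variation distance.

Canonne, Kamath, McMillan, Ullman and Zakynthinou [CKM+20] showed that privacy often costs almost no samples for these problems. Their linear-time tester does, however, use the data differently from the non-private one. The non-private tester adds each sample to a running sum and forgets it. The private tester computes the sum, and then revisits every sample to filter out those that are too correlated with it. We ask whether the second look is necessary:

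> *If each sample is seen only once, how much must a private tester remember?*

The difficulty is that the influence of a sample depends on the samples that arrive after it. We prove that every one-pass tester pays for this in samples or in memory, and we give a tester that attains the resulting tradeoff.

### 1.1 Background: Private Testing with Limited Memory

For a sample $X=(X^{(1)},\dots,X^{(n)})$, let
$$\bar X=\sum_{j=1}^n X^{(j)},\qquad T(X)=\|\bar X\|_2^2-nd .$$
Thresholding $T$ solves uniformity testing with the optimal $O(\sqrt d/\alpha^2)$ samples [CDKS17], in one pass and $O(d\log n)$ bits.

The linear-time private tester of [CKM+20] uses $\tilde O(\sqrt d/\alpha^2+\sqrt d/(\alpha\varepsilon))$ samples, so privacy is essentially free when $\varepsilon\ge\alpha$. Narayanan [Nar22] showed that the optimal sample complexity with unlimited memory is
$$\tilde\Theta\left(\frac{\sqrt d}{\alpha^2}+\frac{d^{1/3}}{\alpha^{4/3}\varepsilon^{2/3}}+\frac1{\alpha\varepsilon}\right),\tag{1}$$
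which extends the free range to $\varepsilon\ge\alpha/d^{1/4}$.

Implemented directly in one pass, these testers store all $nd$ bits of the sample. Sample-and-aggregate [NRS07] needs only $O(d\log n)$ bits, but takes $\sqrt d/(\alpha^2\varepsilon)$ samples. To our knowledge, no lower bound ruled out having the best of both.

Throughout, the tester's memory is secret. Privacy is required only of the final answer, and it must hold for every input sequence.

### 1.2 Our Results

Let $\alpha,\varepsilon\in(0,1/2]$. The symbols $\tilde O$, $\tilde\Omega$ and $\mathrm{polylog}$ hide fixed powers of $\log(d/(\alpha\varepsilon))$. Define
$$N(s)=\underbrace{\frac{\sqrt d}{\alpha^2}+\frac{d}{\alpha^2\sqrt s}}_{\text{without privacy}}+\underbrace{\min\left\{\frac{d^{2/3}}{\alpha^{4/3}\varepsilon^{2/3}},\ \frac{d}{\alpha^2\sqrt{\varepsilon s}}\right\}}_{\text{cost of privacy}} .$$

#### 1.2.1 Product Distributions

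**Theorem 1.1.** *For every $s\ge\mathrm{polylog}$, there is a polynomial-time, $\varepsilon$-differentially private, one-pass uniformity tester with $s$ bits of memory and sample complexity*
$$\tilde O\big(N(s)+E\big),\qquad\text{where } E=\min\left\{\frac1{\varepsilon^3},\ \frac{\sqrt d}{\alpha\varepsilon}\right\}.$$

**Theorem 1.2.** *For every $s\ge1$ and $\delta\le\varepsilon$, every $(\varepsilon,\delta)$-differentially private one-pass uniformity tester with $s$ bits of memory needs $\tilde\Omega(N(s))$ samples.*

The two bounds match whenever $E\le N(s)$. This holds for all $s$ if
$$\varepsilon\ge\min\{\alpha,\ \alpha^{2/3}/d^{1/6}\}.\tag{2}$$
Condition (2) covers the whole range in which the tester of [CKM+20] gets privacy for free. It also covers every fixed $\alpha,\varepsilon$ once $d$ is large. For smaller $\varepsilon$ a gap can remain, which we discuss at the end of Section 5.

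**Corollary 1.3.** *Assume (2) and $\varepsilon\le\alpha d^{1/4}/\mathrm{polylog}$. Then $\tilde\Theta(d/\varepsilon)$ bits are necessary and sufficient for a one-pass private tester to use $\tilde O(\sqrt d/\alpha^2)$ samples.*

For example, let $\alpha$ be constant and $\varepsilon=d^{-1/6}$. Testing with $\tilde O(\sqrt d)$ samples then takes $\tilde\Theta(d^{7/6})$ bits, and testing with $\tilde\Theta(d)$ bits takes $\tilde\Theta(d^{7/12})$ samples. In particular, no private test that depends only on the sufficient statistic $\bar X$ is sample-optimal here.

At a fixed sample size, the gap in memory can be exponential.

**Corollary 1.4.** *For infinitely many $n$, there are $d\le\log^{O(1)}n$ and $\alpha=\varepsilon$ such that uniformity testing with $n$ samples takes*

- *$\log^{O(1)}n$ bits in one pass without privacy,*
- *$\log^{O(1)}n$ bits in two passes with $\varepsilon$-differential privacy, and*
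- *$\tilde\Theta(\sqrt n)$ bits in one pass with $\varepsilon$-differential privacy.*

#### 1.2.2 Gaussians

All four statements also hold for Gaussian mean testing. We prove the upper bounds for product distributions and the lower bound for Gaussians. A reduction from [CKM+20] (Lemma 3.1) carries each to the other problem.

### 1.3 Techniques

In this overview, $n\approx\sqrt d/\alpha^2$ and $T$ is rescaled so that the two hypotheses differ by a constant. The *influence* $a_j$ of sample $j$ is its contribution to the rescaled statistic. It is proportional to $\langle X^{(j)},\bar X-X^{(j)}\rangle$. Typical influences are about $1/\sqrt n$, and we need to neutralize those above $\varepsilon$.

**First Attempts.** We could compare each arriving sample with the running sum and discard it if the inner product is large. This controls its correlation with the past, but later samples may still line up with it. We could instead store enough random coordinates of each sample to estimate $a_j$ at the end. Accuracy $\sigma$ takes about $d/(n\sigma^2)$ coordinates per sample, so accuracy $\varepsilon$ takes $d/\varepsilon^2$ bits in total.

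**A Tester via Cancellation in Expectation.** Suppose the acceptance probability is a smooth function of the statistic. Then it is enough to subtract a random estimate of $a_j$ with bias $O(\varepsilon)$ and *variance* $O(\varepsilon)$. An influence of size $\sigma$ therefore has to be noticed only with probability $\sigma^2/\varepsilon$, provided we reweight it when it is. The expected cost per sample is
$$\frac{\sigma^2}{\varepsilon}\cdot\frac{d}{n\sigma^2}=\frac d{n\varepsilon}$$
at every scale $\sigma$, for a total of $\tilde O(d/\varepsilon)$.

Each sample also affects the corrections made for the others. We control this by shrinking large pairwise inner products, and by lowering the acceptance probability when many corrections are active.

**A Lower Bound via Polynomial Approximation.** Correlate one sample with the sum of a later block, and let $\phi(\rho)$ be the rejection probability at correlation $\rho$. Three facts are in tension.

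- Accuracy forces $\phi'(0)$ to be large on average.
- Privacy keeps $\phi$ within $\varepsilon$ of $\phi(0)$ on all of $[-1,1]$, since redrawing that one sample destroys the correlation.
- If the memory holds $\iota$ bits of information about the sample, then near the origin $\phi$ behaves like a polynomial of degree about $1+\sqrt{\iota/\varepsilon}$.

Bernstein's inequality turns the last two facts into $\phi'(0)\lesssim\varepsilon+\sqrt{\varepsilon\iota}$, up to logarithms. These two terms give the two branches of the minimum in $N(s)$.

### 1.4 Related Work

The sample complexity of private identity testing for discrete distributions was studied in [CDK17, ADR18, ASZ18]. The works closest to ours are [CKM+20] and [Nar22], neither of which restricts memory. From [CKM+20] we take the check on $\|\bar X\|_\infty$, the idea of rejecting when there are many outliers, and the analysis of typical data by conditioning on $\bar X$. From [Nar22] we take the strategy of controlling the entries and row sums of the Gram matrix.

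Without privacy, memory–sample tradeoffs are known for testing discrete distributions [DGKR19], detecting planted structure [GHPS26], and robust Gaussian mean testing [Mem26]. The term $d/(\alpha^2\sqrt s)$ in $N(s)$ is the known rate for distributed mean testing with $s$-bit messages and shared randomness [ACT20, SVZ23]; see also [CN26]. We derive it for completeness. Our subject is the term that depends on $\varepsilon$.

Dinur, Stemmer, Woodruff and Zhou [DSWZ23] separated private from non-private memory for a specially constructed problem, under cryptographic assumptions. Epasto, Lyu and Manurangsi [ELM26] gave unconditional separations for continual release with user-level privacy, where users contribute repeatedly and many answers are published. In our setting each person contributes once and a single bit is published. The expression $d^{2/3}/(\alpha^{4/3}\varepsilon^{2/3})$ also appears in pan-private uniformity testing over $[d]$ [AJM20], where the memory state itself must be private.

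Several of our tools are standard. Sketching at many precisions follows [IW05, AKO11], and the randomized telescoping sum is a known debiasing device [RG15]. The lower bound combines a direct-sum argument for information [BJKS04] with the polynomial method [NS94]. It starts by differentiating in the parameter, as fingerprinting arguments do [DSS+15]. Its non-private part, Lemma 5.2(a), is in the spirit of bounds on the communication needed to estimate correlations [HLPS19].

## 2 Preliminaries

### 2.1 Differential Privacy and One-Pass Testers

**Definition 2.1.** A *one-pass tester with $s$ bits of memory* draws a random string $R$, independent of the data. Starting from a fixed state $M_0$, it computes $M_j=u_j(M_{j-1},X^{(j)},R)\in\{0,1\}^s$ for $j=1,\dots,n$. It then accepts or rejects as a function of $(M_n,R)$. All of these functions are arbitrary measurable maps. Unless stated otherwise, the error probability must be at most $1/3$.

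Not charging for $R$ strengthens the lower bound. Our algorithms keep in memory every random bit that they reuse.

Two datasets are *neighbors* if they differ in one sample. A tester $\mathcal A$ is *$(\varepsilon,\delta)$-differentially private* (DP) if $\Pr[\mathcal A(X)=o]\le e^\varepsilon\Pr[\mathcal A(X')=o]+\delta$ for all neighbors $X,X'$ and both outputs $o$. It is $\varepsilon$-DP if $\delta=0$. We call it *$\varepsilon$-stable* if its acceptance probabilities on neighbors differ by at most $\varepsilon$. For testing, these notions are equivalent up to constants (cf. [ASZ18]).

**Lemma 2.2.** *An $(\varepsilon,\delta)$-DP tester is $(\varepsilon+\delta)$-stable. An $\varepsilon$-stable tester with error $1/4$ yields a $4\varepsilon$-DP tester with error $1/3$, using the same samples and memory.*

*Proof.* If $f\le e^\varepsilon f'+\delta$ with $f,f'\in[0,1]$, then $f'\ge f-\delta-\varepsilon$. For the second claim, flip the answer with probability $1/6$. Each output then has probability at least $1/6$, and this probability changes by at most $2\varepsilon/3$ between neighbors. ∎

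### 2.2 Useful Facts

We use Hoeffding's inequality in the following form. A sum of $b$ independent variables in $[-A,A]$ is within $A\sqrt{2bL}$ of its mean, except with probability $2e^{-L}$.

For product distributions over $\{\pm1\}^d$, we have $\mathbb ET=n(n-1)\|\mu\|_2^2$ and $\operatorname{Var}T\le2n^2d+4n\,\mathbb ET$ [CKM+20, Appendix A]. Set
$$\Gamma=n^2\alpha^2/16 .$$
Chebyshev's inequality gives the next lemma. Here and below, $C$ is a sufficiently large absolute constant.

**Lemma 2.3.** *Let $n\ge C\sqrt d/\alpha^2$. If $\mu=0$, then $|T|\le\Gamma$ with probability at least $0.99$. If $\|\mu\|_2\ge\alpha$, then $T\ge4\Gamma$ with probability at least $0.99$.*

Let $\gamma=\mathcal N(0,I_d)$, and let $U_\rho g(z)=\mathbb E_{Y\sim\gamma}\,g(\rho z+\sqrt{1-\rho^2}\,Y)$. Then $U_\rho g=\sum_k\rho^kg^{=k}$, where $g^{=k}$ is the degree-$k$ Hermite component of $g$. Norms and inner products of functions are taken under $\gamma$, and information is measured in nats.

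**Fact 2.4.**

- **(a)** *The mean of any distribution $\nu$ on $\mathbb R^d$ has squared norm at most $2\,\mathrm{KL}(\nu\|\gamma)$.* This is the Donsker–Varadhan inequality for linear functions.
- **(b)** (Gaussian hypercontractivity; see [O'D14, Chapter 11].) *$\|U_rv\|_2\le\|v\|_{1+r^2}$ for $r\in[0,1]$.*
- **(c)** (Bernstein's inequality; see [BE95, Chapter 5].) *A polynomial $P$ of degree at most $D$ satisfies $|P'(0)|\le(D/a)\max_{[-a,a]}|P|$.*

## 3 Two Sample-by-Sample Reductions

Both reductions in this section act on each sample separately. They therefore preserve stability and can be applied during the pass.

**Lemma 3.1** ([CKM+20, Section 3]). *Taking coordinatewise signs maps $\mathcal N(\mu,I_d)$ to a product distribution over $\{\pm1\}^d$. Its mean is zero if $\mu=0$, and always has norm at least $\frac23\min\{\|\mu\|_2,1\}$.*

*Proof.* The $i$-th mean is $\operatorname{erf}(\mu_i/\sqrt2)$. By concavity, its magnitude is at least $\frac23\min\{|\mu_i|,1\}$. ∎

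The second reduction is needed only when $\bar X$ does not fit in memory. It is CountSketch [CCF02] followed by randomized rounding.

**Lemma 3.2.** *Let $m$ be a power of two with $256\le m\le d$. There is a randomized map $\{\pm1\}^d\to\{\pm1\}^m$, using a shared seed of $O(\log d)$ bits and fresh coins for each sample, with the following properties.*

- *For every seed, product distributions map to product distributions, and the uniform distribution maps to the uniform distribution.*
- *If $\|\mu\|_2\ge\alpha$, then with probability at least $31/32$ over the seed, the new mean has norm at least $\alpha'=\tilde\Theta(\alpha\sqrt{m/d})$.*

*Proof.* Let $q=\lceil d/m\rceil$, $\ell=\ln(40d/\alpha)$ and $A=\sqrt{8q\ell}$. Pad the sample with fresh uniform bits and arrange it in a $q\times m$ array. Using the seed, multiply the entries by 4-wise independent uniform signs. Independently of the signs, shift the rows cyclically by pairwise independent uniform offsets. Let $V_t$ be the sum of column $t$. Output independent signs with means $\operatorname{clip}(V_t/A)$, where clip is projection onto $[-1,1]$.

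Given the seed, the $V_t$ are independent, and they are symmetric if $\mu=0$. This proves the first property.

Let $\nu_t$ be the mean of $V_t$ given the seed. Two coordinates share a column with probability at most $1/m$. Hence $\|\nu\|_2^2$ has mean $\|\mu\|_2^2$ and variance at most $2\|\mu\|_2^4/m$, and so $\|\nu\|_2^2\ge\alpha^2/2$ with probability at least $1-8/m$.

We have $|V_t-\nu_t|\le2q$ always, and $|V_t-\nu_t|\le A/2$ except with probability $2e^{-\ell}$. Since clip is monotone,
$$|\mathbb E\operatorname{clip}(V_t/A)|\ge\min\{|\nu_t|/A,\ 1/2\}-4qe^{-\ell}/A .$$
The new mean therefore has norm at least $\alpha/(\sqrt2A)-8de^{-\ell}/A\ge\alpha/(2A)=:\alpha'$. ∎

## 4 One-Pass Uniformity Testing

We give two testers, one for each branch of the minimum in $N(s)$. Fix a twice continuously differentiable, piecewise polynomial $\Phi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

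### 4.1 A Private Algorithm That Stores Only the Sum

**Theorem 4.1.** *The tester that accepts with probability $\Phi(T(X)/\Gamma)$ uses $O(d\log n)$ bits. It is $\varepsilon$-stable and has error at most $0.01$ provided*
$$n\ge C\left(\frac{\sqrt d}{\alpha^2}+\frac{d^{2/3}}{\alpha^{4/3}\varepsilon^{2/3}}+\frac{\sqrt d}{\alpha\varepsilon}\right).$$

*Proof.* Accuracy follows from Lemma 2.3. The function $r\mapsto\Phi((r^2-nd)/\Gamma)$ is constant for $r^2\ge nd+2\Gamma$, so it is $O(\sqrt{nd+\Gamma}/\Gamma)$-Lipschitz. One sample changes $\|\bar X\|_2$ by at most $2\sqrt d$. The acceptance probability thus changes by $O\big(d/(n^{3/2}\alpha^2)+\sqrt d/(n\alpha)\big)$, which is at most $\varepsilon$. ∎

### 4.2 A Private Algorithm That Stores Sketches

In this subsection $\varepsilon=4^{-K}$ for an integer $K\ge1$, and $L=\lceil10\ln(nd/\varepsilon)\rceil$. We prove the following.

**Theorem 4.2.** *Suppose $n\ge CL^2(\sqrt d/\alpha^2+1/\varepsilon^2)$. Then Algorithm 1 is $O(K\varepsilon)$-stable, has error at most $1/10$, runs in polynomial time, and uses*
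$$L^{O(1)}\left(d+\frac{d^2}{\alpha^4\varepsilon n^2}\Big(1+\frac1{n\varepsilon^3}\Big)\right)$$
*bits. The term $1/(n\varepsilon^3)$ can be dropped if $n\ge8\sqrt{dL}/(\alpha\varepsilon)$.*

**Parameters.** For $k=0,\dots,K$, let
$$B=\sqrt{2nL},\qquad\kappa=\frac{2d}\Gamma=\frac{32d}{n^2\alpha^2},\qquad\theta=\frac{\varepsilon^2}L,\qquad\sigma_k=2^k\varepsilon,\qquad p_k=\frac{\sigma_k^2}\varepsilon .$$
Thus $p_0=\varepsilon$ and $p_K=1$. Level $k$ estimates an influence to accuracy $\sigma_k$, and is used with probability $p_k$.

Let $\operatorname{len}(x)=0$ for $x\le1/2$, and $\operatorname{len}(x)=\lceil2Lx^2\rceil$ otherwise. Note that $\operatorname{len}(x)\le6Lx^2$. The sketch lengths are
$$b_*=\operatorname{len}(\kappa/\theta),\qquad b_k=\max\{b_*,\ \operatorname{len}(4\kappa B/\sigma_k)\},$$
so $b_0\ge\dots\ge b_K\ge b_*$.

Write $\operatorname{soft}_\tau(x)=\operatorname{sgn}(x)\max\{|x|-\tau,0\}$, and define
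$$h_k=\operatorname{soft}_{3\sigma_k},\qquad w_k(x)=\min\{1,\ e^{L(|x|/\sigma_k-3)}\}.$$
The weight $w_k$ equals $1$ wherever $h_k\ne0$. It is at most $e^{-L}$ on $[-2\sigma_k,2\sigma_k]$, and $\ln w_k$ is $(L/\varepsilon)$-Lipschitz.

**Sketched quantities.** Let $i_1,\dots,i_{b_0}$ be independent uniform indices in $[d]$. For $j\ne l$, define
$$G_{jl}=\frac\kappa d\langle X^{(j)},X^{(l)}\rangle,\qquad G^b_{jl}=\frac\kappa b\sum_{t\le b}X^{(j)}_{i_t}X^{(l)}_{i_t},\qquad a_j=\sum_{l\ne j}G_{jl},\qquad a_j^b=\sum_{l\ne j}G^b_{jl},$$
with $G^0_{jl}=0$. Then $T/\Gamma=\sum_{j<l}G_{jl}$. For $b\ge1$,
$$a_j^b=\frac\kappa b\sum_{t\le b}X^{(j)}_{i_t}\,(\bar X-X^{(j)})_{i_t},\tag{3}$$
so $a_j^b$ can be computed from $\bar X$ and $b$ bits of $X^{(j)}$.

---

**Algorithm 1: One-Pass Private Uniformity Testing**

*Stage 1: Sketching, during the pass*

1. Draw and store $i_1,\dots,i_{b_0}$.
2. For $j=1,\dots,n$, add $X^{(j)}$ to $\bar X$ and draw independent coins $\xi_{jk}\sim\mathrm{Ber}(p_k)$ for $k=0,\dots,K$. Let $k(j)$ be the least $k$ with $\xi_{jk}=1$. Store the sketch $(X^{(j)}_{i_t})_{t\le b_{k(j)}}$ with its coins.
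3. If at any time more than $3np_k$ coins of some level $k$ equal $1$, stop and reject.

*Stage 2: Cancellation*

4. Let $H_{jl}=\operatorname{soft}_{2\theta}(G^{b_*}_{jl})$ and $z=T/\Gamma-\sum_{j<l}H_{jl}$.
5. Let $r_{jk}=a_j^{b_k}-\sum_{l\ne j}H_{jl}$.
6. Let $c_{j0}=\xi_{j0}/p_0$, and $c_{jk}=\xi_{jk}/p_k-\xi_{j,k-1}/p_{k-1}$ for $k\ge1$.
7. Define the *correction* $F_j=\sum_kc_{jk}h_k(r_{jk})$ and the *load* $\Lambda_j=\sum_k|c_{jk}|\,w_k(r_{jk})$. Let $F=\sum_jF_j$ and $\Lambda=\sum_j\Lambda_j$.

*Stage 3: Decision*

8. Accept with probability $\pi=\Phi(\|\bar X\|_\infty/B)\cdot\Phi(z-F)\cdot e^{-\varepsilon\Lambda}$.

---

Since $c_{jk}=0$ for $k<k(j)$, Stage 2 needs only stored bits.

The event in step 3 does not depend on the data. By a Chernoff bound, its probability is at most $(K+1)e^{-n\varepsilon}\le\varepsilon/100$. It changes every acceptance probability by at most this amount, so we ignore step 3 in the analysis of privacy and accuracy.

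We first record that the sketches are accurate on every dataset that matters.

**Lemma 4.3 (Sketch accuracy).** *Fix any $X$ with $\|\bar X\|_\infty\le3B$. Except with probability $\varepsilon/100$ over the indices,*
$$|G^b_{jl}-G_{jl}|\le\theta\qquad\text{and}\qquad|a_j^{b_k}-a_j|\le\sigma_k\tag{4}$$
*for all $j\ne l$, all $k$, and all $b\in\{b_*,b_0,\dots,b_K\}$.*

*Proof.* Consider an average of $b\ge\operatorname{len}(A/\sigma)$ independent copies of a variable in $[-A,A]$, with the empty average taken to be $0$. It is within $\sigma$ of the variable's mean, except with probability $2e^{-L}$. This is trivial if $2A\le\sigma$, and is Hoeffding's inequality otherwise.

Apply this with $(A,\sigma)=(\kappa,\theta)$ and, using (3), with $(A,\sigma)=(4\kappa B,\sigma_k)$. A union bound over at most $2n^2(K+2)$ events finishes the proof. ∎

The next lemma is the core of the analysis.

**Lemma 4.4 (Privacy).** *Algorithm 1 is $O(K\varepsilon)$-stable.*

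*Proof.* Fix $X$ and $j$. We have
$$z=\sum_{l<l'}(G_{ll'}-H_{ll'}),\qquad r_{lk}=\sum_{l'\ne l}(G^{b_k}_{ll'}-H_{ll'}).$$
Define $\bar X^-,z^-,r^-_{lk},F^-,\Lambda^-$ and $\pi^-$ by the same formulas and parameters, omitting sample $j$ from every sum. Then $\mathbb E\pi^-$ does not depend on $X^{(j)}$. It therefore suffices to show that $|\mathbb E\pi-\mathbb E\pi^-|=O(K\varepsilon)$.

If $\|\bar X\|_\infty>3B$, then $\pi=\pi^-=0$. Otherwise, at a cost of $\varepsilon/100$, fix indices that satisfy (4). Only the coins remain random. The first factors of $\pi$ and $\pi^-$ are deterministic and differ by $O(1/B)=O(\varepsilon)$. We compare the other factors in three steps. Write $F'=F-F_j$ and $\Lambda'=\Lambda-\Lambda_j$.

*The load of sample $j$.* Since $\mathbb E|c_{jk}|\le2$, replacing $\Lambda$ by $\Lambda'$ changes the expectation by at most $\varepsilon\,\mathbb E\Lambda_j\le2(K+1)\varepsilon$.

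*The influence of sample $j$.* Let $a=z-z^-=a_j-\sum_{l\ne j}H_{jl}$, and let $y_k=h_k(r_{jk})$. By (4), $|r_{jk}-a|\le\sigma_k$. Hence $|y_k-a|\le4\sigma_k$ and $|y_k-y_{k+1}|\le12\sigma_k$. Summation by parts gives
$$F_j=y_K+\sum_{k<K}\frac{\xi_{jk}}{p_k}(y_k-y_{k+1}).$$
So $\eta=a-F_j$ satisfies
$$|\mathbb E\eta|=|a-y_0|\le4\varepsilon,\qquad\operatorname{Var}\eta\le\sum_{k<K}\frac{144\sigma_k^2}{p_k}=144K\varepsilon .$$
Now $z-F=z^--F'+\eta$, and $\eta$ is independent of $(F',\Lambda')$. By Taylor's theorem, removing $\eta$ from the argument of $\Phi$ changes the expectation by $O(|\mathbb E\eta|+\mathbb E\eta^2)=O(K\varepsilon)$.

*The effect on the other samples.* It remains to compare $\Phi(z^--F')e^{-\varepsilon\Lambda'}$ with $\Phi(z^--F^-)e^{-\varepsilon\Lambda^-}$. For $l\ne j$, (4) gives
$$|r_{lk}-r^-_{lk}|=|G^{b_k}_{lj}-H_{lj}|\le|G^{b_k}_{lj}-G^{b_*}_{lj}|+2\theta\le4\theta .$$
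Each $\ln w_k$ thus changes by at most $4\theta L/\varepsilon=4\varepsilon\le1$. It follows that $|\ln\Lambda'-\ln\Lambda^-|\le4\varepsilon$.

If $h_k(r_{lk})\ne h_k(r^-_{lk})$, then one of the two corresponding weights equals $1$, and so $w_k(r_{lk})\ge1/e$. Since $h_k$ is 1-Lipschitz, $|F'-F^-|\le4e\theta\Lambda'$. Replacing $F'$ by $F^-$ therefore costs
$$O(\theta\Lambda'e^{-\varepsilon\Lambda'})=O(\theta/\varepsilon)=O(\varepsilon).$$
Finally, $|e^{-x}-e^{-y}|\le|\ln x-\ln y|$ for $x,y>0$. So replacing $\Lambda'$ by $\Lambda^-$ costs at most $4\varepsilon$. ∎

We turn to accuracy, for which the data may be assumed to come from a product distribution.

**Lemma 4.5 (Typical data).** *Draw $X$ from a product distribution, and condition on any value of $\bar X$ with $\|\bar X\|_\infty\le2B$. With probability at least $0.99$, all $H_{jl}$ vanish, so that $z=T/\Gamma$, and for all $j,k$,*
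$$|r_{jk}|\le2|z|/n+\varepsilon/2+\sigma_k .$$

*Proof.* Given $\bar X$, the $d$ coordinate columns of $X$ are independent and the samples are exchangeable. Let $z_0=T/\Gamma$. Then $G_{jl}$ has conditional mean $z_0/\binom n2$, and $a_j$ has conditional mean $2z_0/n$. Also $|T|\le4dB^2$, so $|z_0|\le4nL\kappa$.

The assumption on $n$ gives $\kappa/\sqrt d\le32/(CL^2n)$, as well as $n\ge\sqrt d$ and $n\ge1/\varepsilon^2$. By Hoeffding's inequality, except with probability $2n^2e^{-L}$, all $j\ne l$ satisfy
$$|G_{jl}|\le\frac{16L\kappa}n+\kappa\sqrt{\frac{2L}d}\le\frac{576}{CLn}\le\theta,\qquad\Big|a_j-\frac{2z_0}n\Big|\le2\kappa B\sqrt{\frac{2L}d}\le\frac{128}{CL\sqrt n}\le\frac\varepsilon2 .$$
If (4) also holds, then $|G^{b_*}_{jl}|\le2\theta$. Hence $H_{jl}=0$ and $r_{jk}=a_j^{b_k}$, and the claimed bound follows. ∎

*Proof of Theorem 4.2.* Stability is Lemma 4.4, and the running time is clearly polynomial.

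**Completeness:** Let $\mu=0$. With probability at least $0.97$, we have $\|\bar X\|_\infty\le B$, $|T|\le\Gamma$, and the conclusion of Lemma 4.5. Then $|z|\le1$ and $|r_{jk}|\le2\sigma_k$, so $F=0$. Since $|c_{jk}|\le1/\varepsilon$, we also get $\varepsilon\Lambda\le n(K+1)e^{-L}\le0.01$. Hence $\pi\ge0.99$.

**Soundness:** Let $\|\mu\|_2\ge\alpha$. If $\|\bar X\|_\infty>2B$, then $\pi=0$. Otherwise, outside an event of probability $0.02$, the conclusion of Lemma 4.5 holds and $z\ge4$. Then $|h_k(r_{jk})|\le(2z/n)\,w_k(r_{jk})$, so $|F|\le2z\Lambda/n$. If $\Lambda\le n/4$, then $z-F\ge z/2\ge2$ and $\pi=0$. If $\Lambda>n/4$, then $\pi\le e^{-\varepsilon n/4}\le0.01$.

**Memory:** By step 3, the total length of the sketches is at most
$$nb_*+\sum_{k=0}^K3np_k\operatorname{len}(4\kappa B/\sigma_k)=nb_*+O(L^3n^2\kappa^2/\varepsilon).$$
Here $n^2\kappa^2=O(d^2/(\alpha^4n^2))$ and $nb_*\le6L^3n\kappa^2/\varepsilon^4$. If $n\ge8\sqrt{dL}/(\alpha\varepsilon)$, then $\kappa\le\theta/2$ and $b_*=0$.

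The displayed quantity also bounds $b_0$, since $np_0\ge1$. So the indices, and the coins of the nonempty sketches, cost a further factor $O(L)$. A sample with an empty sketch has $F_j=0$ and $\Lambda_j=e^{-3L}\sum_k|c_{jk}|$, so one integer counter accounts for all such samples. Finally, $\bar X$ takes $O(dL)$ bits. ∎

**Remark 4.6 (Two passes).** Suppose also that $n\ge8\sqrt{dL}/(\alpha\varepsilon)$, so that $H=0$. Once $\bar X$ is known, $F_j$ and $\Lambda_j$ can be computed as sample $j$ arrives, and its sketch can be discarded. Rounding them to within $\varepsilon/(Cn)$ changes $\pi$ by at most $\varepsilon/100$. Moreover, $b_0=O(L^2n\kappa^2/\varepsilon^2)=O(d)$. The same tester therefore runs in two passes with $O(dL)$ bits.

### 4.3 Combining the Two Algorithms

*Proof of Theorem 1.1.* By Lemma 2.2, it suffices to give an $(\varepsilon/4)$-stable tester with error $1/4$. Write
$$N_0=\frac{\sqrt d}{\alpha^2},\qquad N_1=\frac{d^{2/3}}{\alpha^{4/3}\varepsilon^{2/3}},\qquad N_2=\frac d{\alpha^2\sqrt{\varepsilon s}},\qquad N_3=\frac{\sqrt d}{\alpha\varepsilon}.$$
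Since $N_3=N_1^{3/4}(\varepsilon^{-2})^{1/4}$, the number $N_3$ lies between $N_1$ and $\varepsilon^{-2}$.

First let $s\ge d\cdot\mathrm{polylog}$. There are two cases.

- If $N_3\le\varepsilon^{-2}$, then $N_1\le N_3=E$. Theorem 4.1 uses $O(N_0+E)$ samples.
- If $N_3>\varepsilon^{-2}$, then $N_3\le N_1$, and Theorem 4.1 uses $O(N_0+N_1)$ samples. In this case $E\ge\varepsilon^{-2}$ as well. So Theorem 4.2, with privacy parameter a power of $1/4$ of order $\varepsilon/\log(1/\varepsilon)$, uses $\tilde O(N_0+N_2+E)$ samples and at most $s$ bits. We run the better of the two testers.

In both cases, $\tilde O(N_0+\min\{N_1,N_2\}+E)$ samples suffice.

For smaller $s$, apply Lemma 3.2 with $m=s/\mathrm{polylog}$, and use the result just proved in dimension $m$. The error is at most $1/10+1/32<1/4$. The quantities $N_1,N_2,N_3$ depend on $(d,\alpha)$ only through $d/\alpha^2$, and $m/\alpha'^2=\tilde\Theta(d/\alpha^2)$, so they change only by logarithmic factors. The term $N_0$ becomes $\sqrt m/\alpha'^2=\tilde O(d/(\alpha^2\sqrt s))$. ∎

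## 5 Lower Bounds

By Lemmas 2.2 and 3.1, Theorem 1.2 follows from the next statement.

**Theorem 5.1.** *Let $\alpha,\varepsilon\in(0,1]$, $s\ge1$ and $\lambda=\ln(e/\varepsilon)$. Suppose an $\varepsilon$-stable one-pass Gaussian mean tester uses $n$ samples and $s$ bits. Then $n=\Omega(\sqrt d/\alpha^2)$ and $n\log(2n)=\Omega(d/(\alpha^2\sqrt s))$. Moreover,*
$$n=\Omega\left(\frac{d^{2/3}}{\alpha^{4/3}(\varepsilon\lambda)^{2/3}}\right)\qquad\text{or}\qquad n\log(2n)=\Omega\left(\frac d{\alpha^2\sqrt{\varepsilon\lambda s}}\right).\tag{5}$$

We begin with a lemma about a single sample. In the application, $Z$ is that sample, $W$ is what the tester remembers, and $Y$ is the normalized sum of a later block.

**Lemma 5.2.** *Let $Z\sim\gamma$, let $W$ satisfy $I(Z;W)\le\iota$, and let $Y\sim\gamma$ be independent of $(Z,W)$. For a function $g$ with values in $[0,1]$, define*
$$J=\mathbb E\big[g(W,Y)\langle Z,Y\rangle\big],\qquad\phi(\rho)=\mathbb E\,g\big(W,\ \rho Z+\sqrt{1-\rho^2}\,Y\big).$$

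- **(a)** *$|J|\le\sqrt{2\iota}$.*
- **(b)** *If $|\phi(\rho)-\phi(0)|\le\varepsilon$ for all $\rho\in[-1,1]$, then $|J|\le26\big(\varepsilon\lambda+\sqrt{\varepsilon\lambda\iota}\big)$.*

*Proof.* Write $g_w=g(w,\cdot)$. Bessel's inequality gives $\|\mathbb E[g_w(Y)Y]\|_2\le1$. So $|J|\le\mathbb E\|\mathbb E[Z\mid W]\|_2$, which is at most $\sqrt{2\iota}$ by Fact 2.4(a). This proves (a).

For (b), we may assume $\iota>0$. Let $u_w$ be the density of $Z$ given $W=w$, relative to $\gamma$. Set $b=1+\iota/\varepsilon$, and let $\mathcal E$ be the event $u_W(Z)>e^b$. The function $u\ln u-u+1$ is nonnegative, and it is at least $(b-1)u$ when $u>e^b$. Hence
$$\iota\ge\mathbb E\int(u_W\ln u_W-u_W+1)\,d\gamma\ge(b-1)\Pr[\mathcal E],$$
so $\Pr[\mathcal E]\le\varepsilon$. We bound the contributions of $\mathcal E$ and its complement to $J$ separately.

*On $\mathcal E$.* Let $W'=(W,\mathbf 1_{\mathcal E})$. The indicator has entropy at most $\varepsilon\lambda$, so $I(Z;W')\le\iota+\varepsilon\lambda$. Arguing as in (a) and applying Cauchy–Schwarz,
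$$\big|\mathbb E[\mathbf 1_{\mathcal E}\,g(W,Y)\langle Z,Y\rangle]\big|\le\mathbb E\big[\mathbf 1_{\mathcal E}\,\|\mathbb E[Z\mid W']\|_2\big]\le\sqrt{2\varepsilon(\iota+\varepsilon\lambda)}.\tag{6}$$

*Outside $\mathcal E$.* Let $v_w=u_w\mathbf 1[u_w\le e^b]$, and define
$$\phi_0(\rho)=\mathbb E\langle v_W,U_\rho g_W\rangle=\sum_{k\ge0}c_k\rho^k,\qquad c_k=\mathbb E\langle v_W^{=k},g_W^{=k}\rangle .$$
This is the part of $\phi$ that comes from outside $\mathcal E$. So $0\le\phi-\phi_0\le\varepsilon$, and therefore $|\phi_0(\rho)-\phi_0(0)|\le2\varepsilon$. The remaining part of $J$ is exactly $c_1$.

Let $r=\min\{1,\sqrt{\lambda/b}\}$. Since $0\le v_w\le e^b$ and $\int v_w\,d\gamma\le1$, Fact 2.4(b) gives
$$r^k\|v_w^{=k}\|_2\le\|U_rv_w\|_2\le\|v_w\|_{1+r^2}\le e^{br^2}\le e^\lambda .$$
Thus $|c_k|r^k\le e^\lambda$. Take $D=\lceil3\lambda\rceil\le4\lambda$. For $|\rho|\le r/2$, the terms of degree above $D$ have total magnitude at most $e^\lambda2^{-D}\le\varepsilon$. The polynomial $\sum_{k=1}^Dc_k\rho^k$ is therefore bounded by $3\varepsilon$ on $[-r/2,r/2]$. By Fact 2.4(c),
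$$|c_1|\le\frac{24\varepsilon\lambda}r\le24\varepsilon\lambda\Big(1+\sqrt{\frac{\iota}{\varepsilon\lambda}}\Big).$$
Adding (6) proves (b). ∎

Fix a tester as in Theorem 5.1, and let $f(X)$ be its rejection probability on the dataset $X$. For a mean $\mu$, write $X^{(j)}=\mu+Z^{(j)}$ with independent $Z^{(j)}\sim\gamma$. For $A\subseteq[n]$, let $Z_A=\sum_{j\in A}Z^{(j)}$. We next apply Lemma 5.2 to all samples of a block.

**Lemma 5.3.** *Let $A$ and $A'$ be consecutive intervals of $[n]$, each of length $m$, with $A$ first. For every $\mu$,*
$$\mathbb E\big[f(X)\langle Z_A,Z_{A'}\rangle\big]\le m\cdot\min\Big\{\sqrt{2s},\ \ 26\big(\varepsilon\lambda\sqrt m+\sqrt{\varepsilon\lambda s}\big)\Big\}.$$

*Proof.* Let $W$ consist of $R$ and the memory state at the end of $A$, and let $\iota_j=I(Z^{(j)};W)$. The samples are independent of each other and of $R$, so
$$\sum_{j\in A}\iota_j\le I\big((Z^{(j)})_{j\in A};W\big)\le s .$$

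For $y\in\mathbb R^d$, generate the rest of the stream as follows. For $l\in A'$, draw fresh $V^{(l)}\sim\gamma$ and set
$$X^{(l)}=\mu+\frac y{\sqrt m}+V^{(l)}-\frac1m\sum_{l'\in A'}V^{(l')}.$$
Draw all later samples independently from $\mathcal N(\mu,I_d)$. Let $g(w,y)$ be the probability that the tester, resumed from $w$, rejects.

If $y=Y$ is an independent standard Gaussian, then the whole stream is i.i.d. from $\mathcal N(\mu,I_d)$, and $Z_{A'}=\sqrt m\,Y$. Hence
$$\mathbb E\big[f(X)\langle Z_A,Z_{A'}\rangle\big]=\sqrt m\sum_{j\in A}\mathbb E\big[g(W,Y)\langle Z^{(j)},Y\rangle\big].$$

Now fix $j\in A$, and take $y=\rho Z^{(j)}+\sqrt{1-\rho^2}\,Y$ instead. The resulting stream is independent of $R$. So the function $\phi(\rho)$ of Lemma 5.2 is the expectation of $f$ on this stream. Replace its $j$-th sample by an independent copy, leaving all other samples unchanged. The stream becomes i.i.d., so the expectation of $f$ becomes $\phi(0)$. Stability therefore gives $|\phi(\rho)-\phi(0)|\le\varepsilon$.

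Both parts of Lemma 5.2 thus apply to every $j\in A$. Sum them, using $\sum_{j\in A}\sqrt{\iota_j}\le\sqrt{ms}$. ∎

On the other hand, an accurate tester must correlate with the statistic $T$.

**Lemma 5.4.** *There is a $\mu$ for which $\mathbb E[f(X)\,T(Z)]\ge d/(600\alpha^2)$.*

*Proof.* Let $\beta(\mu)=\mathbb Ef(X)$. This function is smooth with bounded derivatives. Differentiating the Gaussian density twice shows that its Laplacian is $\Delta\beta(\mu)=\mathbb E[f(X)\,T(Z)]$.

Let $\tau=300\alpha^2/d$ and $Y\sim\gamma$. The Chernoff bound for $\chi^2_d$ gives $\Pr[\|\sqrt\tau\,Y\|_2<\alpha]\le(e/300)^{d/2}<0.1$. By accuracy and the heat equation,
$$\frac14<0.9\cdot\frac23-\frac13\le\mathbb E\beta(\sqrt\tau\,Y)-\beta(0)=\frac12\int_0^\tau\mathbb E\,\Delta\beta(\sqrt t\,Y)\,dt .$$
So $\Delta\beta(\mu)\ge1/(2\tau)$ for some $\mu$. ∎

*Proof of Theorem 5.1.* By appending samples that the tester ignores, we may assume that $n$ is a power of two. This at most doubles $n$. Fix $\mu$ as in Lemma 5.4. Since $\mathbb ET(Z)^2=2n^2d$, Cauchy–Schwarz gives $n=\Omega(\sqrt d/\alpha^2)$.

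Decompose
$$T(Z)=\sum_j\big(\|Z^{(j)}\|_2^2-d\big)+2\sum_{(A,A')}\langle Z_A,Z_{A'}\rangle,$$
where $(A,A')$ ranges over pairs of sibling dyadic intervals of $[n]$. One of the two sums contributes at least $d/(1200\alpha^2)$ to $\mathbb E[f(X)\,T(Z)]$.

*The first sum.* By Cauchy–Schwarz, its contribution is at most $\sqrt{2nd}$. In its $j$-th term we may subtract from $f(X)$ the value of $f$ with sample $j$ redrawn, so stability also bounds the contribution by $n\varepsilon\sqrt{2d}$. If this sum is the large one, then $n=\Omega(d/\alpha^4)$ and $n=\Omega(\sqrt d/(\alpha^2\varepsilon))$. The former implies $n=\Omega(d/(\alpha^2\sqrt s))$. Together they give $n^3=\Omega(d^2/(\alpha^8\varepsilon^2))$, which implies the first alternative in (5).

*The second sum.* There are $n/(2m)$ sibling pairs of each length $m=1,2,4,\dots,n/2$, and $\sum_m\sqrt m\le3\sqrt n$. If this sum is the large one, Lemma 5.3 gives
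$$\frac d{1200\alpha^2}\le\min\Big\{\sqrt{2s}\;n\log_2n,\ \ 78\,\varepsilon\lambda\,n^{3/2}+26\sqrt{\varepsilon\lambda s}\;n\log_2n\Big\}.$$
The first bound gives $n\log(2n)=\Omega(d/(\alpha^2\sqrt s))$, and the second gives (5). ∎

*Proof of Corollaries 1.3 and 1.4.* Under (2) we have $E\le\sqrt d/\alpha^2$. So Theorem 1.1 with $s=\tilde O(d/\varepsilon)$ uses $\tilde O(\sqrt d/\alpha^2)$ samples.

Conversely, fix any sample budget $n=\tilde O(\sqrt d/\alpha^2)$. The first alternative in (5) reads
$$n=\Omega\left(\frac{\sqrt d}{\alpha^2}\Big(\frac{\alpha d^{1/4}}{\varepsilon\lambda}\Big)^{2/3}\right).$$
It fails when $\varepsilon\le\alpha d^{1/4}/\mathrm{polylog}$, with a large enough power of the logarithm. The second alternative then gives $s=\tilde\Omega(d/\varepsilon)$. This proves Corollary 1.3.

For Corollary 1.4, let $\varepsilon=\alpha\to0$. Take $n=\tilde\Theta(\sqrt d/\alpha^2)$ large enough for Theorem 1.1 and Remark 4.6, and take $d=\lceil\log^c(1/\alpha)\rceil$ for a sufficiently large constant $c$. The non-private tester uses $O(d\log n)$ bits. By Remark 4.6 and Lemma 2.2, so does a private two-pass tester. By Corollary 1.3, a private one-pass tester takes $\tilde\Theta(d/\varepsilon)=\tilde\Theta(\sqrt n)$ bits. ∎

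We have not determined the full tradeoff when (2) fails. Some additive term is necessary in Theorem 1.1, because the lower bound in (1) holds for any amount of memory. We do not know whether $E$ can be replaced by $1/\varepsilon^2$. That would make $N(s)$ tight for all $\varepsilon\ge\alpha/d^{1/4}$, the entire range in which privacy is free with unlimited memory.
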